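\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tnu}{\tilde{\nu}}

\title{Multiproposal MCMC from a Single Involution:\\
Invariance, Reversibility, Multiple Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiproposal Markov chain Monte Carlo sampler produces several
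candidate states at once and moves to one of them. The main theorem of
Glatt-Holtz, Holbrook, Krometis and Mondaini gives one criterion for
such a sampler to preserve its target and another for it to be
reversible, on arbitrary measurable spaces. We give a simpler proof of
this theorem in its full generality. Once the label of the chosen
candidate is made a coordinate, a single involution exchanges the
current state with the next one. Both criteria then follow from one
identity between measures, which also shows that the first criterion is
necessary.

The same involution reduces the companion theorem on repeated jumps
within a proposal cloud to a one-paragraph coupling. It also exhibits
the reversible multiproposal theory as a case of the single-proposal
theory, and gives a reversibility statement for repeated jumps.
\end{abstract}

{\noindent\small\textit{\textbf{Keywords:} multiproposal Markov chain
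Monte Carlo, involutive MCMC, detailed balance, exchangeable pairs.}}

\setcounter{tocdepth}{1}
{\footnotesize\tableofcontents}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods approximate a probability
measure $\mu$ by running a chain that preserves it. The classical
schemes examine one candidate state per step. Multiproposal schemes
examine a whole cloud of candidates, which can be processed in parallel.
To justify such a scheme one must show that its rule for choosing from
the cloud preserves $\mu$.

Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHHKM24} treat this
problem on general state spaces. In their setting an auxiliary variable
$v$ is drawn given the current state $q$. The $j$th candidate is the
first component of $S_j(q,v)$, where $S_j$ is an involution, and it
carries a weight $\alpha_j(q,v)$. Their main theorem,
\cite[Theorem 2.2]{GHHKM24}, gives conditions for invariance and for
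detailed balance. A companion result, \cite[Theorem 3.3]{GHHKM24},
covers samplers that jump several times inside each cloud. This note
reproves both results. Section~\ref{sec:cont} explains what is
simplified, and Section~\ref{sec:lit} says where the ideas come from.

\subsection{Contribution overview}\label{sec:cont}

We combine the maps $S_j$ into the one involution
\[
  T(q,v,j)=(S_j(q,v),j),
\]
and we absorb the weights $\alpha_j$ into the joint law $\nu$ of the
state, the auxiliary variable and the chosen label. Let $F$ send
$(q,v,j)$ to the pair (current state, next state), and let $\tau$ swap
the entries of a pair. Our proof of the main theorem
(Theorem~\ref{thm:main} below) consists in pushing $\nu$ through the two
sides of the pointwise identity
\begin{equation}\label{eq:key}
  F\circ T=\tau\circ F .
\end{equation}
The resulting equality gives the reversibility criterion, and its first
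marginal gives the invariance criterion. The complete argument is in
Appendix~\ref{pf:main}.

The original proof, \cite[Appendix B.1]{GHHKM24}, is itself less than a
page long, so the saving in length is modest. The gain lies in its
structure. That proof treats invariance and reversibility by two
separate computations with test functions, each with its own expansion
of the kernel and its own change of variables. Here the kernel is
expanded once, variables are changed once, and the computation for
invariance disappears. The argument also explains the hypotheses: they
say that $\nu$ and its image under $T$ agree on a small
$\sigma$-algebra and on a large one. Detailed balance is agreement on an
intermediate one (Remark~\ref{rmk:levels}).

The saving is larger for the companion result (Theorem~\ref{thm:jumps}).
Its original proof, \cite[Appendix B.6]{GHHKM24}, passes through some
twenty equalities between integrals. Applying $T$ to two conditionally
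independent copies of $v$ makes these unnecessary; see
Appendix~\ref{pf:jumps}.

Neither proof uses any result of \cite{GHHKM24} or of the
single-proposal theory, and neither needs a Radon--Nikodym derivative or
a topology. As by-products we obtain short verifications of the usual
acceptance rules (Corollary~\ref{cor:rules}) and address two questions
raised in \cite{GHHKM24} (Remark~\ref{rmk:single} and
Corollary~\ref{cor:rev}).

\subsection{Literature review}\label{sec:lit}

Tierney \cite{Tie98} treats detailed balance as the symmetry of a
measure on a product space and considers deterministic involutive
proposals. General single-proposal frameworks built on involutions
appear in \cite{NWEV20,ALL20,GHKM23}. Placing a discrete label among the
auxiliary variables is a known device in this literature. It is used for
mixtures of involutions in \cite{NWEV20} and for multiple-try Metropolis
in \cite[Section 6]{ALL20}. Bou-Rabee, Carpenter and Marsden
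\cite{BCM24} use it to present the No-U-Turn sampler as an involutive
scheme that always accepts.

It is also known that a measure-preserving involution produces an
exchangeable pair; see Piccioni and Weso{\l}owski
\cite[Section 1]{PW24} and Cornish and Wang
\cite[Proposition 9]{CW26}. The closest precedent for our argument is
the proof of \cite[Theorem 25]{CW26}. It absorbs an acceptance
probability into the measure, for one involution admitting a
Radon--Nikodym derivative. The passage to the marginal chain is a
separate step there \cite[Corollary 15]{CW26}, as it is in
\cite[Proposition 1]{ALL20}. For repeated jumps, the view of the sampler
as alternating updates of a cloud and a label is due to Tjelmeland
\cite{Tje04} and Calderhead \cite{Cal14}. We claim none of these
devices. Our contribution is to arrange them so that one identity yields
the whole multiproposal theorem, including its nonreversible part.

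The survey \cite{GHHKMS24} restates the reversibility criterion and
refers to \cite{GHHKM24} for the proof. The preprint \cite{GHHKM26}
describes its Theorem 2.3 as a slight refinement of the main theorem. We
have not examined that refinement or its proof and claim no priority
over it; the comparisons above are with \cite{GHHKM24}.

\section{An involutive framework for multiproposal kernels}
\label{sec:main}

This section recalls the kernels of \cite{GHHKM24}, states the main
theorem and applies it to the standard acceptance rules.
Appendix~\ref{app:tools} fixes the notation for measures, and
Appendix~\ref{app:proofs} contains the proofs.

\subsection{The kernels and the labelled phase space}

Fix measurable spaces $X$ and $Y$, a probability measure $\mu$ on $X$
and an integer $p\ge1$. Put
\[
  J=\{0,\dots,p\},\qquad W=X\times Y,\qquad \cZ=W\times J .
\]
We write $\Pi$ for the projection onto $X$ from either $W$ or $\cZ$.

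\begin{Definition}\label{def:P}
Let $\cV$ be a Markov kernel from $X$ to $Y$. For $j\in J$ let
$S_j:W\to W$ and $\alpha_j:W\to[0,1]$ be measurable, with
\begin{equation}\label{eq:norm}
  \sum_{j\in J}\int_Y\alpha_j(q,v)\,\cV(q,dv)=1
  \quad\text{for all }q\in X .
\end{equation}
The associated multiproposal kernel on $X$ is
\begin{equation}\label{eq:P}
  P(q,B)=\sum_{j\in J}\int_Y
  \one_B(\Pi S_j(q,v))\,\alpha_j(q,v)\,\cV(q,dv).
\end{equation}
We also set $\cM=\mu\otimes\cV$, that is,
$\cM(dq,dv)=\mu(dq)\cV(q,dv)$.
\end{Definition}

A measure on $\cZ$ amounts to a list of $p+1$ measures on $W$, which we
call its \emph{slices}. Define $\nu$ and $\tnu$ on $\cZ$ by the slices
\begin{equation}\label{eq:nu}
  \nu_j=\alpha_j\,\cM,\qquad
  \tnu_j=(\alpha_j\circ S_j)\,S_j^*\cM ,
\end{equation}
where the star denotes pushforward. Define $T:\cZ\to\cZ$ and
$F:\cZ\to X\times X$ by
\begin{equation}\label{eq:T}
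  T(w,j)=(S_j(w),j),\qquad F=(\Pi,\Pi\circ T).
\end{equation}

\subsection{Criteria for invariance and reversibility}

The following is \cite[Theorem 2.2]{GHHKM24}, with the converse in (ii)
added. The normalization \eqref{eq:norm}, which is repeated there inside
(H2) and (H3), is a standing assumption here.

\begin{Theorem}\label{thm:main}
In the setting of Definition~\ref{def:P}, consider the conditions
\begin{itemize}
\item[\rm(H1)] $S_j\circ S_j=I$ for every $j\in J$;
\item[\rm(H2)] $\displaystyle\sum_{j\in J}\int_{B\times Y}
  \alpha_j\circ S_j\;d(S_j^*\cM)=\mu(B)$ for every measurable
  $B\subset X$;
\item[\rm(H3)] $(\alpha_j\circ S_j)\,S_j^*\cM=\alpha_j\,\cM$ for every
  $j\in J$.
\end{itemize}
Then:
\begin{itemize}
\item[\rm(i)] {\rm(H3)} implies {\rm(H2)}.
\item[\rm(ii)] Under {\rm(H1)}, we have $\mu P=\mu$ if and only if
  {\rm(H2)} holds.
\item[\rm(iii)] Under {\rm(H1)} and {\rm(H3)}, we have
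  $\mu(dq)P(q,d\tilde q)=\mu(d\tilde q)P(\tilde q,dq)$.
\end{itemize}
\end{Theorem}

\noindent The proof is in Appendix~\ref{pf:main}.

\begin{Remark}\label{rmk:levels}
Two measures agree on the $\sigma$-algebra generated by a map exactly
when their pushforwards by that map coincide. Under {\rm(H1)}, the
identities \eqref{eq:forward} and \eqref{eq:backward} in the proof
therefore give
\begin{align*}
  \mu P=\mu &\iff T^*\nu=\nu\ \text{ on }\sigma(\Pi),\\
  P\text{ is $\mu$-reversible}
     &\iff T^*\nu=\nu\ \text{ on }\sigma(\Pi,\Pi\circ T),\\
  \text{\rm(H3)} &\iff T^*\nu=\nu\ \text{ on all measurable sets}.
\end{align*}
These three properties are distinct. Take $p=1$, $\alpha_0=1$,
$\alpha_1=0$ and $S_1=I$. If $X=Y=\mathbb Z/3\mathbb Z$, $\mu$ is
uniform, $\cV(q,\cdot)=\delta_{q+1}$ and $S_0(q,v)=(v,q)$, then only the
first holds. If $X$ is a point, $Y=\{0,1\}$, $\cV=\delta_0$ and
$S_0(q,v)=(q,1-v)$, then only the first two hold.
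\end{Remark}

\begin{Remark}\label{rmk:single}
It is asked in \cite[Section 1.2]{GHHKM24} whether the multiproposal
theory can be seen as a case of the single-proposal theory. Under
{\rm(H1)} and {\rm(H3)} it can. By \eqref{eq:norm}, the formula
\[
  \widehat\cV(q,E\times\{j\})=\int_E\alpha_j(q,v)\,\cV(q,dv)
\]
defines a Markov kernel from $X$ to $Y\times J$, and
$\mu\otimes\widehat\cV=\nu$. The single-proposal sampler of
\cite{GHKM23} built from $\widehat\cV$ and $T$ proposes $\Pi T(q,v,j)$
and accepts with probability $1\wedge d(T^*\nu)/d\nu$. Since
$T^*\nu=\nu$, this probability can be taken identically one, and the
kernel of the sampler is then $P$. Because $v$ and $j$ are drawn
jointly, we do not need $\sum_j\alpha_j=1$ pointwise.
\end{Remark}

\subsection{The standard acceptance rules}

Under (H1), condition (H3) says that $S_j$ preserves $\alpha_j\cM$ for
each $j$; see \eqref{eq:change}. In this form it is quick to verify. The
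next statement recovers Corollaries 2.4 and 2.6 of \cite{GHHKM24}, and
the Barker case of Corollary 2.12 there, which underlies the
multiproposal preconditioned Crank--Nicolson sampler.

\begin{Corollary}\label{cor:rules}
In the setting of Definition~\ref{def:P}, assume {\rm(H1)}. Then
{\rm(H3)} holds, and so $P$ is $\mu$-reversible, in each of the
following cases.
\begin{itemize}
\item[\rm(a)] Every $S_j$ preserves $\lambda=\sum_kS_k^*\cM$, and
  $\alpha_j$ is a version of $d(S_j^*\cM)/d\lambda$.
\item[\rm(b)] For $j\ge1$ we have $S_j^*\cM=r_j\cM$ and
  $\alpha_j=a_j(1\wedge r_j)$, with constants $a_j\ge0$ of sum at most
  one. Moreover $S_0=I$ and $\alpha_0=1-\sum_{j\ge1}\alpha_j$.
\item[\rm(c)] $Y=X^p$, the map $S_j$ exchanges $q_0$ and $q_j$ in
  $(q_0,\dots,q_p)$, and $\mu=\pi\mu_0$ with $\mu_0$ $\sigma$-finite and
  $0<\pi<\infty$. Moreover
  \[
    \cV(q_0,\cdot)=\int_XQ(q,\cdot)^{\otimes p}\,\overline Q(q_0,dq),
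    \qquad
    \alpha_j(q_0,\dots,q_p)=\frac{\pi(q_j)}{\sum_k\pi(q_k)},
  \]
  for Markov kernels satisfying
  $\mu_0(dq_0)\overline Q(q_0,dq)=\mu_0(dq)Q(q,dq_0)$.
\end{itemize}
\end{Corollary}

\noindent The proof is in Appendix~\ref{pf:rules}.

\section{Repeated jumps within a proposal cloud}\label{sec:jumps}

We turn to the samplers of \cite[Section 3]{GHHKM24}, which run on $\cZ$
and use each cloud several times.

\subsection{The kernels on the labelled phase space}

\begin{Definition}\label{def:jumps}
For $j\in J$ let $\cV_j$ be a Markov kernel from $X$ to $Y$, let
$S_j:W\to W$ be measurable, and put $\cM_j=\mu\otimes\cV_j$. Let
$\alpha_{k,j}:W\to[0,1]$ be measurable, with $\sum_j\alpha_{k,j}=1$ for
every $k\in J$. With $T$ as in \eqref{eq:T}, define:
\begin{itemize}
\item[\rm(i)] the output map $\cE=\Pi\circ T$;
\item[\rm(ii)] the kernel $\cR$ that, from $z=(w,k)$, draws
  $v'\sim\cV_k(\cE(z),\cdot)$ and moves to $T(\cE(z),v',k)$;
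\item[\rm(iii)] the kernel $\cA$ that moves from $(w,k)$ to $(w,j)$ with
  probability $\alpha_{k,j}(w)$;
\item[\rm(iv)] the kernel $\cP_n=\cR\cA^n$, one step of $\cR$ followed
  by $n\ge1$ steps of $\cA$;
\item[\rm(v)] the probability measure $\cN$ on $\cZ$ with slices
  $S_j^*\cM_j/(p+1)$.
\end{itemize}
\end{Definition}

\subsection{Invariance and reversibility}

The following is \cite[Theorem 3.3]{GHHKM24}. We prove it in
Appendix~\ref{pf:jumps}.

\begin{Theorem}\label{thm:jumps}
In the setting of Definition~\ref{def:jumps}, assume {\rm(H1)} and
\begin{equation}\label{eq:bal}
  \sum_{k\in J}\alpha_{k,j}\,S_k^*\cM_k=S_j^*\cM_j
  \quad\text{for all }j\in J .
\end{equation}
Then $\cN$ is invariant under $\cR$, under $\cA$ and under every
$\cP_n$. Furthermore $\cE^*(\cN\cP_n)=\cE^*\cN=\mu$ for all $n\ge1$.
\end{Theorem}

Reversibility in this setting is left open in
\cite[Section 6]{GHHKM24}. Under the pairwise form of \eqref{eq:bal}, it
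holds for the output and its label, recorded once per cloud.

\begin{Corollary}\label{cor:rev}
Assume {\rm(H1)} and
\begin{equation}\label{eq:dbal}
  \alpha_{k,j}\,S_k^*\cM_k=\alpha_{j,k}\,S_j^*\cM_j
  \quad\text{for all }k,j\in J .
\end{equation}
Let $z_m=(w_m,k_m)$ be a Markov chain with kernel $\cP_n$. Then
$(\cE(z_m),k_m)$ is a Markov chain whose kernel is reversible with
respect to $\mu\times u$, where $u$ is the uniform law on $J$.
\end{Corollary}

\noindent The proof is in Appendix~\ref{pf:rev}.

\begin{Remark}
The kernel $\cP_n$ itself need not be $\cN$-reversible under
\eqref{eq:dbal}. Take $X=Y=J=\{0,1\}$, let $\mu$ and every
$\cV_j(q,\cdot)$ be uniform, and set $S_0=I$, $S_1(q,v)=(v,q)$ and
$\alpha_{k,j}=1/2$. Then $\cN$ is uniform, and $\cP_n$ moves from
$(0,0,0)$ to $(0,1,1)$ with probability $1/4$. The reverse move is
impossible, since a step that starts with label $1$ keeps the second
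coordinate.
\end{Remark}

\section{Outlook}

The proof of Theorem~\ref{thm:main} applies unchanged to countably many
labels, so it allows clouds of random and unbounded size. Like the
theorems of \cite{GHHKM24} that they reprove, our results concern
invariance and reversibility only. Irreducibility and rates of
convergence need separate arguments. Corollary~\ref{cor:rev} may help
here, because it lets one study the repeated-jump sampler through a
self-adjoint operator on $L^2(\mu\times u)$.

\appendix

\section{Appendix: Measure-theoretic notation}\label{app:tools}

For a measure $\rho$ and a measurable map $f$, we set
$f^*\rho(E)=\rho(f^{-1}(E))$, so that
$(f_1\circ f_2)^*\rho=f_1^*f_2^*\rho$. For measurable $g\ge0$, we write
$g\rho$ for the measure with density $g$ with respect to $\rho$. If $S$
is a measurable involution, then
\begin{equation}\label{eq:change}
  S^*(g\rho)=(g\circ S)\,S^*\rho .
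\end{equation}
Indeed, since $g\circ S\circ S=g$, both sides give a set $E$ the mass
$\int(\one_E\circ S)\,g\,d\rho$.

For a Markov kernel $K$, we write $\rho\otimes K$ for the measure
$\rho(dx)K(x,dy)$ and $\rho K$ for its second marginal. With
$\tau(x,y)=(y,x)$, the kernel $K$ is $\rho$-reversible, or in detailed
balance with $\rho$, when $\tau^*(\rho\otimes K)=\rho\otimes K$.

\section{Appendix: Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

In the notation \eqref{eq:nu}, condition (H3) reads $\tnu=\nu$ and
condition (H2) reads $\Pi^*\tnu=\mu$. Since $\Pi^*\nu=\mu$ by
\eqref{eq:norm}, this proves (i).

For measurable $C\subset X\times X$, the definition \eqref{eq:P} of $P$
gives
\begin{equation}\label{eq:forward}
  (\mu\otimes P)(C)
  =\sum_{j\in J}\int_W\one_C(\Pi w,\Pi S_jw)\,\alpha_j(w)\,\cM(dw)
  =F^*\nu(C).
\end{equation}
Now assume (H1). Then $\tnu=T^*\nu$, by \eqref{eq:change} applied to
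each slice. Also $T\circ T=I$, so
$F\circ T=(\Pi\circ T,\Pi)=\tau\circ F$. Hence
\begin{equation}\label{eq:backward}
  F^*\tnu=(F\circ T)^*\nu=\tau^*(\mu\otimes P).
\end{equation}
Taking first marginals gives $\Pi^*\tnu=\mu P$, which proves (ii). Under
(H3) the left side of \eqref{eq:backward} is $F^*\nu=\mu\otimes P$,
which proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:rules}}\label{pf:rules}

By \eqref{eq:change}, we must show that $S_j$ preserves $\alpha_j\cM$.
The same identity shows that $S_j$ preserves $g\lambda$ whenever it
preserves the measure $\lambda$ and $g\circ S_j=g$.

(a) Pushing $S_j^*\cM=\alpha_j\lambda$ forward by $S_j$ gives
$\cM=(\alpha_j\circ S_j)\lambda$. Thus
$\alpha_j\cM=\alpha_j\,(\alpha_j\circ S_j)\,\lambda$, and this density
is unchanged by $S_j$.

(b) The case $j=0$ is trivial. For $j\ge1$, the measure
$(1\wedge r_j)\cM$ is the largest one lying below both $\cM$ and
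$S_j^*\cM$. The map $S_j^*$ is an order-preserving involution on finite
measures and exchanges these two. It therefore fixes their greatest
lower bound.

(c) As observed in \cite[Appendix B.5]{GHHKM24}, the relation between
$Q$ and $\overline Q$ gives
\[
  \lambda:=\mu_0\otimes\cV=\int_XQ(q,\cdot)^{\otimes(p+1)}\,\mu_0(dq),
\]
so every permutation of the coordinates preserves $\lambda$. Since
$\cM=\pi(q_0)\lambda$, the measure $\alpha_j\cM$ has density
$\pi(q_0)\pi(q_j)/\sum_k\pi(q_k)$ with respect to $\lambda$. This
density is symmetric in $q_0$ and $q_j$. \qed

\subsection{Proof of Theorem~\ref{thm:jumps}}\label{pf:jumps}

Draw $q\sim\mu$ and, independently, a uniform label $k\in J$. Given
$(q,k)$, draw $v$ and $v'$ independently from $\cV_k(q,\cdot)$. By the
definition of $\cN$, both
\[
  z=T(q,v,k)\qquad\text{and}\qquad z'=T(q,v',k)
\]
have law $\cN$. By (H1) we have $T(z)=(q,v,k)$. Thus $\cE(z)=q$, which
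gives $\cE^*\cN=\mu$. It also follows that conditioning on $z$ is the
same as conditioning on $(q,v,k)$. Given $z$, the variable $v'$
therefore has law $\cV_k(\cE(z),\cdot)$, so $z'=T(\cE(z),v',k)$ has law
$\cR(z,\cdot)$. Hence $\cN\cR=\cN$. Next, the two sides of
\eqref{eq:bal}, divided by $p+1$, are the $j$th slices of $\cN\cA$ and
$\cN$, so $\cN\cA=\cN$. The claims about $\cP_n=\cR\cA^n$ follow by
composition. \qed

\subsection{Proof of Corollary~\ref{cor:rev}}\label{pf:rev}

For $z=(w,k)$ put $G(z)=(\cE(z),k)$. Given $(q,k)\in X\times J$, draw
$v'\sim\cV_k(q,\cdot)$, set $z'=T(q,v',k)$ and draw
$z''\sim\cA^n(z',\cdot)$. Let $K((q,k),\cdot)$ be the law of $G(z'')$.
By Definition~\ref{def:jumps} we have
$G^*\cP_n(z,\cdot)=K(G(z),\cdot)$, so $G(z_m)$ is a Markov chain with
kernel $K$.

Now let $(q,k)\sim\mu\times u$. Then $z'\sim\cN$ and $G(z')=(q,k)$, so
$(G(z'),G(z''))$ has law $(\mu\times u)\otimes K$. Under
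$\cN\otimes\cA$, the set of pairs $((w,k),(w,j))$ with $w\in E$ has mass
$(p+1)^{-1}\int_E\alpha_{k,j}\,d(S_k^*\cM_k)$; more precisely,
$\cN\otimes\cA$ is the image of the measure on $W\times J\times J$ with
these masses. Condition \eqref{eq:dbal} makes that measure symmetric in
$k$ and $j$, so $\cA$ is $\cN$-reversible. So is $\cA^n$, as a power of
a self-adjoint operator on $L^2(\cN)$. Thus $(z',z'')$ has a symmetric
law, and so does $(G(z'),G(z''))$. \qed

\end{document}
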